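\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\rc}[1]{0^{+}#1}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}

\begin{document}

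\title{Rates for approximating spectrahedra by the sum of a compact set and a cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A closed convex set is approximately Motzkin-decomposable if its truncations, formed by intersecting it with a ball of radius $r$ and adding the recession cone, converge to it in the Hausdorff distance. The slowest possible rate $r^{-\alpha}$ of this convergence is determined for sets given by a linear matrix inequality of size $m$. For approximately Motzkin-decomposable spectrahedra with polyhedral recession cone the error is always $O(1/r)$, which is best possible and extends to affine sections of hyperbolicity cones. For spectrahedral shadows with polyhedral recession cone the worst exponent is $2^{-m+O(\log m)}$. Without polyhedrality it is $2^{-\Theta(m^2)}$ for both classes. In particular, we construct spectrahedra whose support function is continuous relative to its closed domain, but has H\"older exponent only $2^{-\Omega(m^2)}$ on bounded parts of it.
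\end{abstract}

\section{Introduction}

The sets $G^1=\{x\in\R^2_+\mid x_1x_2\geq1\}$ and $G^2=\{x\in\R^2_+\mid x_1x_2^3\geq1\}$ look much alike. Both have the recession cone $\R^2_+$ and the coordinate axes as asymptotes. Intersect them with a ball of radius $r$ and add $\R^2_+$ to the result. The Hausdorff distance between this truncation and the original set has order $r^{-1}$ for $G^1$, but order $r^{-1/3}$ for $G^2$. There is also an algebraic difference. The set $G^1$ is a spectrahedron, i.e.\ the solution set of a linear matrix inequality, whereas $G^2$ is only the projection of one, a spectrahedral shadow. We will see that the first difference is explained by the second. More generally, we ask the following.

\begin{enumerate}
\item Which properties of a closed convex set guarantee a definite rate of convergence of its truncations?
\item If the truncations of a spectrahedron or a spectrahedral shadow converge, how slowly can they do so in terms of the size of the matrices?
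\end{enumerate}

Sets whose truncations converge were introduced by D\"orfler and L\"ohne \cite{DL24}, who call them approximately M(otzkin)-decomposable. They lie between the M-decomposable sets \cite{GGMT10} and the hyperbolic sets \cite{Bai83}. It is shown in \cite{DL24} that they are characterized by a support function that is continuous relative to a closed domain, and that they include all hyperbolic sets with polyhedral recession cone. These results are qualitative. To replace a set by a truncation one also has to know how the radius grows with the accuracy. Spectrahedra and their shadows are natural objects for this question, being a standard input of approximation methods for unbounded sets, see e.g.\ \cite{DL23}.

The closest quantitative results that we know of come from semidefinite programming. Sturm's error bound \cite{Stu00} holds with exponent $2^{-(m-1)}$ for every feasible linear matrix inequality of size $m$, and a chain of squarings shows that this is sharp. One might therefore expect $2^{-\Theta(m)}$ to be the answer to the second question. Quantifier elimination yields only exponents $2^{-O(m^2)}$. Basu and Mohammad-Nezhad \cite{BM22} use it to bound the convergence rate of the central path, and the slow example they recall has exponent $2^{-m}$.

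We show that either order of magnitude can be the true one, and that in one case the size plays no role. Call $\alpha$ a rate of $C$ if the truncation error is $O(r^{-\alpha})$, with a constant depending on $C$, and let $\alpha(C)$ be the supremum of all rates. The infimum of $\alpha(C)$ over the approximately M-decomposable sets of size $m\geq2$, in all dimensions, is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & polyhedral recession cone & any recession cone\\ \hline
spectrahedra & $1$ & $2^{-\Theta(m^2)}$\\
spectrahedral shadows & $2^{-m+O(\log m)}$ & $2^{-\Theta(m^2)}$
\end{tabular}
\end{center}

Section \ref{sec_2} collects notation and the results we quote. In Section \ref{sec_3} rates are translated into H\"older exponents of the support function. The first column of the table is proved in Section \ref{sec_4}, where the entry $1$ is obtained for affine sections of arbitrary hyperbolicity cones. Section \ref{sec_5} contains the construction behind the second column. Its shadow in $\R^3$ already exhibits the exponent $2^{-\Theta(m^2)}$.

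\section{Preliminaries}\label{sec_2}

We write $B$ for the Euclidean unit ball, $d(x,C)$ for the distance from $x$ to $C$ and $d_{\mathsf H}$ for the Hausdorff distance. A nonempty closed convex set $C\subseteq\R^n$ has the \emph{recession cone} $\rc{C}$ and the \emph{support function} $\sigma_C$. The polar of a cone $K$ is $K^\circ$. For $r>d(0,C)$ we set
\[
 C_r=(C\cap rB)+\rc{C},\qquad \rho_C(r)=d_{\mathsf H}(C,C_r).
\]
The set $C$ is \emph{approximately M-decomposable} if $\rho_C(r)\to0$ as $r\to\infty$. It is \emph{hyperbolic} if $C\subseteq M+\rc{C}$ for a compact set $M$, in which case $\dom\sigma_C=(\rc{C})^\circ$. We use three facts from \cite[Proposition 3.5, Theorem 3.10, Corollary 3.14]{DL24}. Approximately M-decomposable sets are hyperbolic. They are exactly the sets for which $\dom\sigma_C$ is closed and $\sigma_C$ is continuous relative to it. Hyperbolic sets with polyhedral recession cone are approximately M-decomposable.

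Let $\Sym^m$ be the space of symmetric $m\times m$ matrices with the trace inner product and $\Sym^m_+$ the positive semidefinite cone. A \emph{spectrahedron of size $m$} is a nonempty set $\{x\mid A_0+A(x)\succeq0\}$, where $A_0\in\Sym^m$ and $A$ is a linear map into $\Sym^m$. A \emph{spectrahedral shadow of size $m$} is the closure of an affine image of such a set. Every set of size $m$ also has size $m+1$.

A homogeneous polynomial $p$ on a finite-dimensional real space $V$ is \emph{hyperbolic} with respect to $e$ if $p(e)>0$ and $s\mapsto p(z-se)$ has only real zeros for each $z\in V$. The smallest zero is denoted by $\lambda(z)$. The \emph{hyperbolicity cone} $\Lambda=\{z\mid\lambda(z)\geq0\}$ is convex, $\lambda$ is concave, and every interior point of $\Lambda$ can take the role of $e$ \cite{Gar59}. We write $z\preceq z'$ for $z'-z\in\Lambda$, so that $\lambda(z)=\max\{s\mid se\preceq z\}$. Since the word hyperbolic is already in use for sets, we call a nonempty affine preimage of $\Lambda$ a \emph{G\aa rding set}. The choice $p=\det$ gives the spectrahedra.

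The following published results are needed.

\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} For $h\in\inte\Lambda$ and $z,g\in V$ there are symmetric matrices $Z,G$ with $p(s_0h+s_1z+s_2g)=p(h)\det(s_0I+s_1Z+s_2G)$ for all real $s_0,s_1,s_2$ \cite{HV07,LPR05}. In particular, $s_0h+s_1z+s_2g\in\Lambda$ if and only if $s_0I+s_1Z+s_2G\succeq0$.
\item\label{P2} Every face of a hyperbolicity cone is a hyperbolicity cone in its linear hull \cite[Corollary 3.4]{LRS24}.
\item\label{P3} Let $q$ be a homogeneous real polynomial that does not vanish when all variables have positive imaginary part. Then its nonzero coefficients have the same sign \cite[Theorem 6.1]{COSW04}, and the exponent vectors of its monomials are the integer points of a base polytope \cite[Theorem 3.2]{Bra07}. Hence, for each ordering of the variables, one of these vectors maximizes the sum of the first $l$ coordinates for all $l$ simultaneously, see \cite[Chapter 4]{Mur03}.
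\item\label{P4} Let $L\subseteq\Sym^k$ be a subspace and $l$ the maximal rank in $L\cap\Sym^k_+$. On bounded subsets of $\Sym_+^k$ one has $d(Z,L\cap\Sym^k_+)=O\bigl(d(Z,L)^{2^{l-k}}\bigr)$. This is Sturm's error bound \cite[Theorem 3.3]{Stu00}, combined with the fact that every facial reduction step lowers the rank.
\item\label{P5} A formula over $\R$ with one block of $k$ existential quantifiers and polynomials of degree at most $4$ is equivalent to a quantifier-free formula with polynomials of degree $2^{O(k)}$ \cite[Theorem 14.16]{BPR06}.
\end{enumerate}

\section{The truncation exponent}\label{sec_3}

\begin{definition}
The \emph{truncation exponent} of an approximately M-decomposable set $C$ is $\alpha(C)=\sup\{\alpha\geq0\mid\rho_C(r)=O(r^{-\alpha})\text{ as }r\to\infty\}$.
\end{definition}

The usual Lipschitz regularization of a convex function gives a quantitative form of the characterization in \cite{DL24}.

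\begin{proposition}\label{prop_holder}
Let $C$ be hyperbolic and $D=\dom\sigma_C$. For $r>d(0,C)$,
\begin{equation}\label{eq_rho}
 \rho_C(r)=\sup\{\sigma_C(u)-\sigma_C(v)-r\norm{u-v}\mid u\in D\cap B,\ v\in D\}.
\end{equation}
For $\alpha>0$ one has $\rho_C(r)=O(r^{-\alpha})$ if and only if $\sigma_C$ is H\"older continuous with exponent $\theta=\alpha/(1+\alpha)$ on bounded subsets of $D$.
\end{proposition}
\begin{proof}
By \cite[Proposition 3.6]{DL24}, $\rho_C(r)$ is the supremum of $\sigma_C-\sigma_{C\cap rB}$ on $D\cap B$. Moreover, $\sigma_{C\cap rB}(u)=\inf_v(\sigma_C(v)+r\norm{u-v})$ by \cite[Corollary 16.4.1]{Roc70}. This proves \eqref{eq_rho}.

If $\rho_C(r)=O(r^{-\alpha})$, take for $r$ a large fixed multiple of $\norm{u-v}^{-1/(1+\alpha)}$ in \eqref{eq_rho}. This gives the H\"older estimate on $D\cap B$, and homogeneity extends it to all bounded subsets. For the converse, note that $|\sigma_C(v)|=O(\norm{v})$ on $D$. Thus, for large $r$, only pairs with $\norm{u-v}\leq1$ matter in \eqref{eq_rho}. Hence $\rho_C(r)\leq\sup_{\delta\geq0}(c\delta^\theta-r\delta)=O(r^{-\alpha})$ for some constant $c$.
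\end{proof}

Consequently, the validity of $\rho_C(r)=O(r^{-\alpha})$ is not affected by translating $C$ or by replacing the ambient space with the affine hull of $C$. We may thus assume $0\in\inte C$ whenever this is convenient.

\begin{lemma}\label{lem_dual}
Let $C\subseteq\R^n$ be a spectrahedral shadow of size $m$ with $0\in\inte C$. There are subspaces $L,L'\subseteq\Sym^m$ and a linear map $\Phi\colon L\to\R^n$ such that $\dom\sigma_C=\Phi(L\cap\Sym^m_+)$ and, for $u=\Phi(Z')$ with $Z'\in L\cap\Sym^m_+$,
\begin{align*}
 \sigma_C(u)&=\min\{\tr Z\mid Z\in L\cap\Sym^m_+,\ \Phi(Z)=u\}\\
 &=\sup\{\langle Z',I-W\rangle\mid W\in(I+L')\cap\Sym^m_+\}.
\end{align*}
\end{lemma}
\begin{proof}
The origin is the image of a relative interior point of the spectrahedron $S$ that defines $C$. Move this point to the origin and restrict to the linear hull of $S$. Then we may write $S=\{y\mid I+A(y)\succeq0\}$ without increasing the size \cite{RG95}, and $C=\cl T(S)$ with $T$ linear and surjective. As $y=0$ is strictly feasible, semidefinite duality gives
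\[
 \sigma_C(u)=\min\{\tr Z\mid Z\succeq0,\ A^*(Z)=-T\T u\},
\]
with the value $+\infty$ if no such $Z$ exists. Let $L$ be the preimage under $A^*$ of the range of $T\T$. Since $T\T$ is injective, $A^*(Z)=-T\T\Phi(Z)$ defines $\Phi$ on $L$. With $L'$ the range of $A$, the second expression follows from $u\T Ty=-\langle Z',A(y)\rangle$.
\end{proof}

\section{Polyhedral recession cones}\label{sec_4}

Fix a hyperbolic polynomial $p$ with direction $e$ and cone $\Lambda$. For $z\in\inte\Lambda$ let $H_z$ be the Hessian of $-\log p$ at $z$, viewed as a bilinear form. If $g,g'\in\Lambda$, then \ref{P1} with $z$ in the role of $h$ shows that $H_z(g,g')=\tr(GG')$ with $G,G'\succeq0$. Therefore
\begin{equation}\label{eq_pos}
 H_z(g,g')\geq0\qquad\text{for all }g,g'\in\Lambda .
\end{equation}

For $p=\det$ the next lemma is a consequence of the boundedness of scaled projections, due to Dikin \cite{Dik74}, Stewart \cite{Ste89} and Todd \cite{Tod90}. In the absence of matrices we argue with Newton polytopes.

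\begin{lemma}\label{lem_decay}
Let $g_1,\dots,g_N\in\Lambda$. There is a constant $c$ such that
\[
 H_z(g_j,e)\leq c\,t_j^{-2}\qquad\text{for }z=e+\sum_{i=1}^Nt_ig_i,
\]
all $t_1,\dots,t_N>0$ and all $j$.
\end{lemma}
\begin{proof}
Put $g_0=e$ and $q(t)=p\bigl(\sum_{i=0}^Nt_ig_i\bigr)=\sum_\gamma c_\gamma t^\gamma$. If all $t_i$ have positive imaginary part, the imaginary part of the argument lies in $\inte\Lambda$, so $q(t)\neq0$. Thus \ref{P3} applies, and $c_\gamma\geq0$ because $p(e)>0$. For $J\subseteq\{0,\dots,N\}$ write $\gamma(J)=\sum_{i\in J}\gamma_i$ and $\rk J=\max\{\gamma(J)\mid c_\gamma>0\}$. For $i\neq j$ consider the polynomial
\[
 \Delta_{ij}=t_it_j(\partial_iq\,\partial_jq-q\,\partial_i\partial_jq)
 =-\frac12\sum_{\gamma,\gamma'}c_\gamma c_{\gamma'}(\gamma_i-\gamma'_i)(\gamma_j-\gamma'_j)\,t^{\gamma+\gamma'}.
\]
For $t>0$ it equals $q(t)^2t_it_jH_z(g_i,g_j)$ with $z=\sum_lt_lg_l$, so it is nonnegative by \eqref{eq_pos}. Each of its monomials $t^\nu$ satisfies $\nu(J)\leq2\rk J$ for all $J$. We claim that
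\begin{equation}\label{eq_drop}
 \nu(J)\leq2\rk J-1\qquad\text{if }i\in J\text{ and }j\notin J.
\end{equation}
Indeed, homogeneity of $q$ gives
\[
 \sum_{i\in J,\;j\notin J}\Delta_{ij}=\frac12\sum_{\gamma,\gamma'}c_\gamma c_{\gamma'}\bigl(\gamma(J)-\gamma'(J)\bigr)^2t^{\gamma+\gamma'}.
\]
Only pairs with $\gamma(J)\neq\gamma'(J)$ contribute, so the right-hand side has degree at most $2\rk J-1$ in the variables from $J$. On the positive orthant each summand on the left lies between $0$ and the right-hand side. Multiplying the variables from $J$ by a large common factor at a generic positive point proves \eqref{eq_drop}.

Now let $t>0$ and order the indices so that $t_{\pi(0)}\geq\dots\geq t_{\pi(N)}$. Put $J_l=\{\pi(0),\dots,\pi(l)\}$. By \ref{P3} there is $\gamma$ with $c_\gamma>0$ and $\gamma(J_l)=\rk J_l$ for all $l$. Let $i$ precede $j$ in this order and let $t^\nu$ be a monomial of $\Delta_{ij}$. As $\nu$ and $2\gamma$ have the same coordinate sum,
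\[
 t^{\nu-2\gamma}=\prod_{l=0}^{N-1}\left(\frac{t_{\pi(l+1)}}{t_{\pi(l)}}\right)^{2\rk J_l-\nu(J_l)}\leq\frac{t_j}{t_i}.
\]
Here all bases are at most $1$ and all exponents are nonnegative, and by \eqref{eq_drop} the exponents between the positions of $i$ and $j$ are at least $1$. Since $q(t)\geq c_\gamma t^\gamma$ and there are finitely many orderings, we obtain
\[
 t_it_jH_z(g_i,g_j)\leq c\min\{t_i/t_j,\,t_j/t_i\}
\]
for all $t>0$ and $i\neq j$. Take $i=0$ and $t_0=1$.
\end{proof}

It follows that large multiples of the $g_j$ can be capped at little cost.

\begin{lemma}\label{lem_cap}
Let $g_1,\dots,g_N\in\Lambda$ and $\beta>0$. There is a constant $c$ with the following property. If $-\beta e\preceq b\preceq\beta e$, $t\in\R^N_+$ and $b+\sum_jt_jg_j\in\Lambda$, then
\[
 b+\sum_j\min\{t_j,r\}\,g_j+\frac cr\,e\in\Lambda\qquad\text{for all }r>0.
\]
\end{lemma}
\begin{proof}
The function $\psi(t)=\lambda(b+\sum_jt_jg_j)$ is continuous, concave and nondecreasing in each variable. On $\R^N_+$ it is at least $-\beta$. We bound its right partial derivatives at a point $t>0$ with $\psi(t)\leq0$. Put
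\[
 z=b-\psi(t)e+\sum_it_ig_i,\qquad h=3\beta e-b+\psi(t)e .
\]
Then $\lambda(z)=0$, $\beta e\preceq h\preceq4\beta e$ and $z+h=3\beta e+\sum_it_ig_i$. Apply \ref{P1} to $h,z,g_j$. The matrices $Z$ and $G$ are positive semidefinite, and $Z$ has a unit null vector $v$.

Suppose that increasing $t_j$ by $s>0$ increases $\psi$ by $\kappa\geq0$. Then $z+sg_j\succeq\kappa e\succeq\frac{\kappa}{4\beta}h$, so that $\kappa\leq4\beta s\,v\T Gv$. Since $(I+Z)^{-1}v=v$,
\[
 v\T Gv\leq\tr\bigl((I+Z)^{-1}G(I+Z)^{-1}\bigr)=H_{z+h}(g_j,h)\leq4\beta H_{z+h}(g_j,e),
\]
where the last step uses \eqref{eq_pos}. By Lemma \ref{lem_decay} and the homogeneity of $H$, the right-hand side is $O(t_j^{-2})$, with a constant independent of $b$ and $t$.

Thus the concave function $\min\{\psi,0\}$ has right derivative at most $c't_j^{-2}$ with respect to $t_j$ at every $t>0$. Lowering one coordinate to $r$ decreases it by at most $\int_r^\infty c's^{-2}\,ds=c'/r$. By continuity this remains true if some coordinates vanish. Treating the coordinates one after another gives the claim with $c=Nc'$.
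\end{proof}

We can now answer the first question for G\aa rding sets.

\begin{theorem}\label{thm_one}
Let $C$ be a G\aa rding set, for instance a spectrahedron. If $C$ is hyperbolic and $\rc{C}$ is polyhedral, then $\rho_C(r)=O(1/r)$. Equivalently, $\sigma_C$ is H\"older continuous with exponent $1/2$ on bounded subsets of its domain.
\end{theorem}
\begin{proof}
Assume $0\in\inte C$ and, to avoid a trivial case, $C\neq\R^n$. Replace $\Lambda$ by the smallest face containing the image of $C$, using \ref{P2}. The image of the origin is a relative interior point of this face and can serve as $e$. Hence $C=\{x\mid e+A(x)\in\Lambda\}$ with $A$ linear, and $\rc{C}=A^{-1}(\Lambda)$.

Let $k_1,\dots,k_N$ generate $\rc{C}$ and put $g_j=A(k_j)$. Let $M$ be compact with $C\subseteq M+\rc{C}$. Choose $\beta$ such that $-\beta e\preceq e+A(y)\preceq\beta e$ for all $y\in M$. Given $x\in C$ and $r\geq1$, write $x=y+\sum_jt_jk_j$ with $y\in M$ and $t\geq0$. Lemma \ref{lem_cap} with $b=e+A(y)$ shows that
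\[
 x'=\frac1{1+c/r}\Bigl(y+\sum_j\min\{t_j,r\}\,k_j\Bigr)\in C .
\]
We have $\norm{x'}\leq c'r$ with $c'$ independent of $x$ and $r$, and
\[
 x-x'\in\frac{c/r}{1+c/r}\,y+\rc{C}.
\]
Therefore $\rho_C(c'r)=O(1/r)$. The second formulation is Proposition \ref{prop_holder}.
\end{proof}

Among spectrahedral cones, only the polyhedral ones permit such a statement. The discontinuity used below is of the kind by which Gale, Klee and Rockafellar \cite{GKR68} characterize polytopes. For a quadratic cone compare \cite[Example 3.13]{DL24}.

\begin{corollary}\label{cor_iff}
Let the cone $K$ be a spectrahedron. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $K$ is polyhedral,
\item every hyperbolic spectrahedron $C$ with $\rc{C}=K$ has $\rho_C(r)=O(1/r)$,
\item every hyperbolic spectrahedron $C$ with $\rc{C}=K$ is approximately M-decomposable.
\end{enumerate}
\end{corollary}
\begin{proof}
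It remains to show that (iii) fails if $K$ is not polyhedral. Working in the linear hull of $K$, we find $e\in\inte K$. The cone $K^\circ$ is pointed and has infinitely many extreme rays. Choose unit vectors $u_j$ on extreme rays with $u_j\to u_0$ and $u_j\neq u_0$. The set $C=\{x\in K-e\mid u_0\T x\leq0\}$ is a hyperbolic spectrahedron with recession cone $K$. By \cite[Corollary 16.4.1]{Roc70},
\[
 \sigma_C(u)=\min\{-v\T e\mid u=v+su_0,\ v\in K^\circ,\ s\geq0\}.
\]
For $u=u_j$ extremality forces $s=0$. Hence $\sigma_C(u_j)\to-u_0\T e>0=\sigma_C(u_0)$, and $\sigma_C$ is not continuous relative to its domain.
\end{proof}

The exponent in Theorem \ref{thm_one} cannot be raised, and the theorem does not carry over to shadows. Both facts are seen from the usual chain of squarings.

\begin{example}\label{ex_chain}
Let $m\geq2$, $k=2^{m-1}-1$ and $C=\{x\in\R^2_+\mid x_1x_2^k\geq1\}$. This set is contained in its recession cone $\R^2_+$. On $C_r$ we have $x_2\geq r^{-1/k}$, while the infimum of $x_2$ on $C$ is $0$. Thus $\rho_C(r)\geq r^{-1/k}$.

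For $m=2$, $C$ is the spectrahedron $\left(\begin{smallmatrix}x_2&1\\1&x_1\end{smallmatrix}\right)\succeq0$. In general it is a shadow of size $m$. To see this, index $X\succeq0$ by $0,\dots,m-1$ and require
\[
 X_{00}=x_2,\qquad X_{0j}=s_j,\qquad X_{jj}=s_{j-1}\qquad(1\leq j\leq m-1),
\]
where $s_0=x_1$ and $s_{m-1}=1$. The inequalities $s_j^2\leq x_2s_{j-1}$ imply $x\in C$. Conversely, for $x\in C$ put $s_j=\sqrt{x_2s_{j-1}}$ for $1\leq j\leq m-2$ and $v=(x_2,s_1,\dots,s_{m-1})\T$. Then $X$ is obtained from $vv\T/x_2$ by increasing the last diagonal entry to $s_{m-2}$.
\end{example}

Up to a factor polynomial in $m$, no shadow with polyhedral recession cone has a smaller exponent.

\begin{theorem}\label{thm_shadow}
Let $C$ be a hyperbolic spectrahedral shadow of size $m$ with polyhedral recession cone. Then
\[
 \alpha(C)\geq\frac{1}{(m^2+1)\,2^m}.
\]
\end{theorem}
\begin{proof}
Assume $0\in\inte C$. The polyhedral cone $\dom\sigma_C$ is a finite union of cones with linearly independent generators. Any segment in it splits into a bounded number of pieces, each lying in one of these cones. So it suffices to prove a H\"older estimate on one such cone. Let $k$ be the number of its generators and use them as a basis. By Lemma \ref{lem_dual}, $k\leq m^2$, and after shrinking $L$ the support function becomes
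\[
 f(u)=\min\{\tr Z\mid Z\in L\cap\Sym^m_+,\ \varphi(Z)=u\},\qquad u\in\R^k_+,
\]
with a linear map $\varphi\colon L\to\R^k$. Fix $Z_1,\dots,Z_k\in L\cap\Sym_+^m$ whose images are the unit vectors. The minimizers for $u\in[0,1]^k$ form a bounded set.

For $J\subseteq\{1,\dots,k\}$ let $P_J=\{Z\in L\cap\Sym^m_+\mid\varphi_i(Z)=0\text{ for }i\in J\}$ and let $l(J)$ be the maximal rank in $P_J$. The ranges of all matrices in $P_J$ lie in one subspace of dimension $l(J)$. Applying \ref{P4} on that subspace gives, on bounded subsets of $P_J$,
\begin{equation}\label{eq_sturm}
 d(Z,P_{J\cup\{i\}})=O\Bigl(|\varphi_i(Z)|^{2^{l(J\cup\{i\})-l(J)}}\Bigr).
\end{equation}

Put $a_0=(k+1)2^m$. Let $u,u'\in[0,1]^k$ with $\norm{u-u'}_\infty=\varepsilon^{a_0}$, $0<\varepsilon\leq1$. Let $Z^0$ be a minimizer for $u$ and $J_0=\emptyset$. We construct sets $J_j$ with $j$ elements, matrices $Z^j\in P_{J_j}$ and decreasing numbers $a_j\geq1$ such that
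\begin{equation}\label{eq_inv}
 Z^j-Z^0=O(\varepsilon^{a_j}),\qquad\text{and hence}\qquad\varphi(Z^j)-u'=O(\varepsilon^{a_j}).
\end{equation}
Suppose that some $i\notin J_j$ has $u_i'<\varepsilon^{a_j-1}$. Set $J_{j+1}=J_j\cup\{i\}$, let $Z^{j+1}$ be the point of $P_{J_{j+1}}$ nearest to $Z^j$, and put $a_{j+1}=(a_j-1)2^{l(J_{j+1})-l(J_j)}$. Then \eqref{eq_sturm} preserves \eqref{eq_inv}. By induction,
\[
 a_j\geq a_02^{l(J_j)-l(\emptyset)}-j\geq k+1-j\geq1 .
\]
The process stops after $j\leq k$ steps. All constants are independent of $u$ and $u'$, since only finitely many sequences of index sets can occur.

At termination, $u_i'\geq\varepsilon^{a_j-1}$ for $i\notin J_j$ and $\varphi_i(Z^j)=0$ for $i\in J_j$. Thus \eqref{eq_inv} yields $\varphi(Z^j)\leq(1+c\varepsilon)u'$ componentwise, for a constant $c$. For $\bar Z=Z^j/(1+c\varepsilon)$ the vector $w=u'-\varphi(\bar Z)$ is nonnegative and of size $O(\varepsilon)$. The matrix $\bar Z+\sum_iw_iZ_i$ is feasible for $u'$, whence $f(u')\leq f(u)+O(\varepsilon)$. So $f$ is H\"older continuous with exponent $1/a_0$ on $[0,1]^k$, and Proposition \ref{prop_holder} gives $\alpha(C)\geq1/a_0$.
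\end{proof}

\section{Arbitrary recession cones}\label{sec_5}

We begin with the bound from quantifier elimination. The method is standard, cf.\ \cite{BM22}. What matters is that a single block of $O(m^2)$ quantifiers suffices.

\begin{proposition}\label{prop_qe}
There is an absolute constant $c$ such that $\alpha(C)\geq2^{-cm^2}$ for every approximately M-decomposable spectrahedral shadow $C$ of size $m$.
\end{proposition}
\begin{proof}
Assume $0\in\inte C$. Let $\omega(\delta)$, $\delta>0$, be the modulus of continuity of $\sigma_C$ on the compact set $B\cap\dom\sigma_C$. It tends to $0$ with $\delta$. By Lemma \ref{lem_dual}, $\omega(\delta)>\varepsilon$ holds if and only if there are $Z,Z'\in L\cap\Sym^m_+$ and $W\in(I+L')\cap\Sym^m_+$ with
\[
 \Phi(Z),\Phi(Z')\in B,\qquad\norm{\Phi(Z'-Z)}^2\leq\delta^2,\qquad\langle Z',I-W\rangle-\tr Z>\varepsilon .
\]
Write each of the three matrices as the product of a square matrix and its transpose. This gives an existential formula with $3m^2$ quantified variables and degree at most $4$. By \ref{P5} it is equivalent to a quantifier-free formula in $(\delta,\varepsilon)$ whose polynomials have degree at most $k=2^{cm^2}$.

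The truth value is not locally constant at any point of the graph of $\omega$. Hence one nonzero polynomial of degree at most $k$ vanishes at $(\delta,\omega(\delta))$ for all small $\delta$. Unless $\omega$ vanishes identically near $0$, its Puiseux expansion starts with a positive multiple of $\delta^\theta$ for some $\theta>0$. Two different monomials of the polynomial must then have the same order along the graph. So $i+j\theta=i'+j'\theta$ with $j\neq j'$ and $0\leq j,j'\leq k$, which implies $\theta\geq1/k$. Apply Proposition \ref{prop_holder}.
\end{proof}

To show that this is sharp we need examples whose truncations converge at all. They will be recognized by the following criterion.

\begin{lemma}\label{lem_crit}
Let $C=\{x\mid A_0+A(x)\succeq0\}$, where $A(e)\succ0$ for some $e$. Assume that for every nonzero $\bar x\in\rc{C}$ there is $y$ such that
\[
 v\T(A_0+A(y))v=0\qquad\text{for all }v\in\ker A(\bar x).
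\]
Then $C$ is approximately M-decomposable.
\end{lemma}
\begin{proof}
Otherwise there are $\varepsilon>0$ and points $x_j\in C$ with $d(x_j,C_j)>\varepsilon$ for all large $j$. Then $\norm{x_j}>j$, and along a subsequence $x_j/\norm{x_j}$ converges to some $\bar x\in\rc{C}=\{x\mid A(x)\succeq0\}$. Take $y$ as in the assumption, put $W=A_0+A(y)$ and fix $\kappa>0$ with $3\kappa\norm{e}<\varepsilon$. Both matrices $\kappa A(e)\pm W$ are positive definite on $\ker A(\bar x)$. Hence $A(s\bar x)+\kappa A(e)\pm W\succ0$ for some $s>0$. With $s_j=s/\norm{x_j}$ it follows that, for large $j$,
\[
 A(s_jx_j)+\kappa A(e)\pm W\succ0 .
\]
The plus sign shows that the bounded sequence $y_j=s_jx_j+y+\kappa e$ lies in $C$. Moreover,
\begin{align*}
 A(x_j+3\kappa e-y_j)={}&(1-2s_j)\bigl(A_0+A(x_j)\bigr)+\bigl(A(s_jx_j)+\kappa A(e)-W\bigr)\\
 &+\bigl(2s_jA_0+\kappa A(e)\bigr),
\end{align*}
and all three terms are positive semidefinite for large $j$. Thus $x_j+3\kappa e\in y_j+\rc{C}\subseteq C_j$ for large $j$, a contradiction.
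\end{proof}

The construction intersects two cones that touch to very high order, after shifting one of them along their common tangent. The order of contact is produced by $a^2$ successive squarings, all performed by one product of matrices of size $O(a)$. The pattern of this product is taken from Strassen's degeneration of matrix multiplication into quadratically many independent scalar products \cite{Str87}. We order the products so that the unwanted terms have higher order of vanishing.

Fix $a\geq2$ and $N=a^2$. Number the pairs $(i,k)\in\{1,\dots,a\}^2$ bijectively by $\nu(i,k)\in\{1,\dots,N\}$, in such a way that a larger difference $i-k$ gives a larger number. For $\tau\in\R$ and $X\in\Sym^{2a}$ put
\[
 x_0=\tau,\qquad x_{\nu(i,k)}=X_{i,a+k}.
\]
Let $Y=Y(\tau,X)$ be the matrix with rows $2,\dots,2a$ and columns $1,\dots,2a$ whose entries are
\[
 Y_{i+k,\,i}=Y_{i+k,\,a+k}=x_{\nu(i,k)-1}\qquad(1\leq i,k\leq a)
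\]
and zero elsewhere. It depends linearly on $(\tau,X)$ and does not involve the diagonal of $X$. Define
\[
 Q(\tau,X)=Y\T Y,\qquad R(\tau,X)=X-Q(\tau,X),\qquad
 P(s,\tau,X)=\begin{pmatrix}sI&Y\\Y\T&X\end{pmatrix}.
\]
The matrix $P$ has size $4a-1$ and is linear in its arguments. For $s>0$ it is positive semidefinite if and only if $R(\tau/s,X/s)$ is. By the implicit function theorem, the equation $R(\tau,X)=0$ has an analytic solution $X=\Gamma(\tau)$ near $\tau=0$ with $\Gamma(0)=0$.

\begin{lemma}\label{lem_square}
Along $X=\Gamma(\tau)$ one has $x_l=\tau^{2^l}(1+O(\tau))$ for $0\leq l\leq N$.
\end{lemma}
\begin{proof}
Let $l=\nu(i,k)$. The entry $(i,a+k)$ of the equation $X=Y\T Y$ reads
\begin{equation}\label{eq_square}
 x_l=x_{l-1}^2+\sum_{j\neq0}x_{\nu(i,k+j)-1}\,x_{\nu(i+j,k)-1},
\end{equation}
where $j$ runs over the integers for which both pairs exist. If $j>0$, then $\nu(i+j,k)>l$, and if $j<0$, then $\nu(i,k+j)>l$. So every term of the sum has a factor with index at least $l$, and its other factor vanishes at $\tau=0$.

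Let $\mu_l$ be the least order of vanishing among $x_l,\dots,x_N$, so that $\mu_0=1$. Applying \eqref{eq_square} to the indices $l,\dots,N$ gives $\mu_l\geq\min\{2\mu_{l-1},\mu_l+1\}$. Hence $\mu_l\geq2\mu_{l-1}$ and $\mu_l\geq2^l$. Now \eqref{eq_square} becomes $x_l=x_{l-1}^2+O(\tau^{2^l+1})$, and induction completes the proof.
\end{proof}

Put $\ell(X)=\tr X+x_N$ and let $\norm{\cdot}_1$ be the trace norm. As $x_N$ is an off-diagonal entry, $|\ell(X)|\leq\frac32\norm{X}_1$ for all $X$, and $\ell(X)\geq\frac12\tr X$ for $X\succeq0$. Define $f(\tau)=\tr\Gamma(\tau)$ and $g(\tau)=\ell(\Gamma(\tau))$. Since $\tr Q=2\sum_{l<N}x_l^2$, Lemma \ref{lem_square} gives
\begin{equation}\label{eq_fg}
 f(\tau)=2\tau^2+O(\tau^3),\qquad g(\tau)-f(\tau)=\tau^{2^N}(1+O(\tau)).
\end{equation}

The partial derivative $D_XQ$ vanishes at the origin. Choose $\delta>0$ such that its operator norm with respect to $\norm{\cdot}_1$ is at most $1/8$ whenever $|\tau|\leq\delta$ and $\norm{X}_1\leq\delta$. Then choose $\eta>0$ with $\max\{2\eta,\sqrt\eta\}\leq\delta$ so small that, for $|\tau|\leq\sqrt\eta$, the solution $\Gamma$ is defined with $\norm{\Gamma(\tau)}_1\leq\delta$, the functions $f$ and $g$ are convex, and $g(\tau)>f(\tau)$ unless $\tau=0$.

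\begin{lemma}\label{lem_local}
Let $R=R(\tau,X)\succeq0$ and $\min\{\tr X,\ell(X)\}\leq\eta$. Then $|\tau|\leq\sqrt\eta$ and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\tr X\geq f(\tau)$ and $\ell(X)\geq g(\tau)$. If $R=0$, then $X=\Gamma(\tau)$.
\item If $R\neq0$, there is $\Xi\in\Sym^{2a}$ with $\tr\Xi=0$ such that the derivative of $R(\cdot,\cdot)$ at $(\tau,X)$ in the direction $(1,\Xi)$ is a multiple of $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $X\succeq Q\succeq0$ and $2\tau^2\leq\tr Q\leq\tr X\leq2\eta$. So the bound on $D_XQ$ holds on the segment from $(\tau,\Gamma(\tau))$ to $(\tau,X)$. The matrix $E=X-\Gamma(\tau)-R$ equals $Q(\tau,X)-Q(\tau,\Gamma(\tau))$. Therefore $\norm{E}_1\leq\frac18\norm{E+R}_1$, which gives $\norm{E}_1\leq\frac17\tr R$. It follows that
\[
 \ell(X)-g(\tau)=\ell(R+E)\geq\left(\tfrac12-\tfrac3{14}\right)\tr R\geq0,
\]
and likewise $\tr X-f(\tau)\geq0$. If $R=0$, then $E=0$. This proves (i).

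The derivative $D_XR=\mathrm{id}-D_XQ$ is invertible, and its inverse differs from the identity by at most $1/7$ in norm. Hence there is a direction $(1,\Xi_0)$ in which the derivative of $R$ is zero. Moreover, $\Xi_1=(D_XR)^{-1}R$ has $\tr\Xi_1\geq\frac67\tr R>0$. Adding a suitable multiple of $\Xi_1$ to $\Xi_0$ proves (ii).
\end{proof}

This brings us to the main example.

\begin{theorem}\label{thm_slow}
For every integer $a\geq2$ there is an approximately M-decomposable spectrahedron $C$ of size $8a-1$ such that, for some $c>0$ and all large $r$,
\[
 \rho_C(r)\geq c\,r^{-1/(2^{a^2}-2)} .
\]
There is also a spectrahedral shadow in $\R^3$ of size $8a-1$ with these properties.
\end{theorem}
\begin{proof}
The ambient space consists of all $z=(s,\tau,X,X')\in\R^2\times\Sym^{2a}\times\Sym^{2a}$ with $\tr X=\ell(X')$. Denote this common value by $\zeta$. Let $C$ be given by
\begin{equation}\label{eq_C}
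 P(s,\tau+1,X)\succeq0,\qquad P(s,\tau,X')\succeq0,\qquad\eta s-\zeta\geq0 .
\end{equation}
This is a linear matrix inequality $A_0+A(z)\succeq0$ of size $8a-1$ with
\[
 A(z)=\diag\bigl(P(s,\tau,X),\,P(s,\tau,X'),\,\eta s-\zeta\bigr),\qquad A_0=\diag\bigl(P(0,1,0),0,0\bigr).
\]

We first verify the assumptions of Lemma \ref{lem_crit}. The matrix $A(1,0,\varepsilon I,\varepsilon I)$ is positive definite for small $\varepsilon>0$. Let $z\neq0$ satisfy $A(z)\succeq0$. If $s=0$, then $\zeta\leq0$ forces $X=X'=0$, and the first block forces $\tau=0$. So we may normalize $s=1$, and Lemma \ref{lem_local} applies to both $(\tau,X)$ and $(\tau,X')$.

We look for $y$ of the form $(0,0,\Xi,0)$ with $\tr\Xi=0$. Such a vector lies in the ambient space, and $A_0+A(y)=\diag(P(0,1,\Xi),0,0)$. With $R=R(\tau,X)$ and $Y=Y(\tau,X)$, the kernel of $P(1,\tau,X)$ consists of the vectors $v=(-Yw,w)$ with $w\in\ker R$. For these,
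\[
 v\T P(0,1,\Xi)v=w\T\bigl(\Xi-Y\T Y(1,\Xi)-Y(1,\Xi)\T Y\bigr)w .
\]
The matrix in parentheses is the derivative of $R(\cdot,\cdot)$ at $(\tau,X)$ in the direction $(1,\Xi)$. If $R\neq0$, Lemma \ref{lem_local}(ii) provides $\Xi$ for which the expression vanishes. If $R=0$, Lemma \ref{lem_local}(i) gives $f(\tau)=\zeta\geq g(\tau)$. Then $\tau=0$ and $X=\Gamma(0)=0$, so $Y=0$ and we can take $\Xi=0$. Hence $C$ is approximately M-decomposable.

We turn to the rate. Every $z\in C$ has $s>0$, because $s=0$ would force both $\tau=0$ and $\tau+1=0$. By Lemma \ref{lem_local},
\[
 \zeta\geq s\,f\Bigl(\frac{\tau+1}s\Bigr),\qquad\zeta\geq s\,g\Bigl(\frac\tau s\Bigr),
\]
with both arguments in $[-\sqrt\eta,\sqrt\eta]$. For small $t>0$ define linear functionals by
\[
 F_t(z)=\zeta-f(t)s-f'(t)(\tau-ts),\qquad G_t(z)=\zeta-g(t)s-g'(t)(\tau-ts).
\]
Convexity of $f$ and $g$ shows that $F_t\geq f'(t)\geq t$ and $G_t\geq0$ on $C$.

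The value $G_t=0$ is attained. Since $g(t)>f(t)$, the number $\kappa=(g(t)-f(t+1/s))/(2a)$ is positive for large $s$. Consider
\[
 z=\bigl(s,\ st,\ s(\Gamma(t+1/s)+\kappa I),\ s\Gamma(t)\bigr).
\]
It lies in the ambient space and has $\zeta=sg(t)\leq\eta s$. The Schur complements of the first two matrices in \eqref{eq_C} are $s\kappa I$ and $0$. So $z\in C$ and $G_t(z)=0$.

Identifying functionals with vectors, we have found
\[
 \sigma_C(-G_t)=0,\qquad\sigma_C(-F_t)\leq-t,\qquad\norm{F_t-G_t}\leq c_1t^{2^N-1},
\]
where the last estimate comes from \eqref{eq_fg}. The norm of $G_t$ is bounded by a constant $c_2$. Inserting $u=-G_t/c_2$ and $v=-F_t/c_2$ into \eqref{eq_rho} yields
\[
 \rho_C(r)\geq\bigl(t-c_1rt^{2^N-1}\bigr)/c_2 .
\]
The choice $t=(2c_1r)^{-1/(2^N-2)}$ proves the bound.

Finally, let $C'\subseteq\R^3$ be the image of $C$ under $z\mapsto(s,\tau,\zeta)$. It is closed, since $\zeta$ bounds $X$ and $X'$ on $C$. Its support function is the composition of $\sigma_C$ with a linear map. It therefore has a closed domain and is continuous relative to it, so $C'$ is approximately M-decomposable. As $F_t$ and $G_t$ depend only on $(s,\tau,\zeta)$, the lower bound applies to $C'$ as well.
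\end{proof}

\begin{corollary}
Let $m\geq2$ and consider the infimum of $\alpha(C)$ over approximately M-decomposable sets $C$ of size $m$ in all dimensions.
\begin{enumerate}[label=(\roman*)]
\item For spectrahedra with polyhedral recession cone it equals $1$.
\item For spectrahedral shadows with polyhedral recession cone it lies between $2^{-m}/(m^2+1)$ and $1/(2^{m-1}-1)$.
\item For all spectrahedra, and for all spectrahedral shadows, it is $2^{-\Theta(m^2)}$ as $m\to\infty$. The same holds for spectrahedral shadows in $\R^3$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (ii) follow from Theorems \ref{thm_one} and \ref{thm_shadow} and Example \ref{ex_chain}. For (iii) combine Proposition \ref{prop_qe} with Theorem \ref{thm_slow} for $a=\lfloor(m+1)/8\rfloor$.
\end{proof}

\begin{remark}
The support function of a spectrahedron is the optimal value of a semidefinite program as a function of the objective vector. The programs \eqref{eq_C} are strictly feasible, the objectives with finite value form a closed cone, and the value is continuous relative to this cone. Nevertheless, its H\"older exponent on bounded parts of the cone is at most $1/(2^{a^2}-1)$. For large $a$ this is far below the exponent $2^{-(8a-2)}$ that Sturm's theorem guarantees for feasibility problems of the same size.
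\end{remark}

\section{Conclusion}

We have quantified approximate M-decomposability for sets with a semidefinite description. For hyperbolic spectrahedra, a polyhedral recession cone yields not only the convergence of truncations proved in \cite{DL24}, but the optimal rate $1/r$, whatever the dimension and the size. Allowing projections lowers the worst exponent to $2^{-m+O(\log m)}$. Dropping polyhedrality lowers it to $2^{-\Theta(m^2)}$, even among the spectrahedra whose truncations converge. We have not determined the constant in front of $m^2$, for which our construction gives $1/64$. The spectrahedra in Theorem \ref{thm_slow} have dimension of order $m^2$, and the worst exponent for spectrahedra of fixed dimension remains open.

\end{document}
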